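# Distance-based Control of $\mathcal K_N$ Formation with a Fixed Nondegenerate Lift: a Sharp Bound on the Virtual Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Sun, Trinh, Anderson and Ahn steer four planar agents by lifting the desired shape to a virtual tetrahedron. We determine asymptotically how many dimensions this method needs for $N$ planar agents. As in their work, the graph is complete, the potential is the equal-gain quartic one, the desired virtual coordinates do not depend on the target, and the lifted target spans the virtual space. The least dimension is $(1-\sqrt{2/3}+o(1))N\approx0.1835N$. Below this threshold, every choice of virtual coordinates fails on an open set of thin targets and initial states, under every law that does not increase the potential. Above it, one choice and a modified gradient law give almost global exponential convergence to every target in which three designated agents are not collinear. We also give a rhombus for which the unmodified four-agent law has a stable incorrect equilibrium.

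## I. Introduction

The gradient law for distance-based formation control [3] is locally stable. Its potential, also called the squared stress, can have incorrect local minima even on the complete graph [4], [5].

For four planar agents, Park et al. [1] give one agent a virtual height with desired value $\alpha>0$, so that the desired formation becomes a tetrahedron. They close by suggesting a virtual 4-D formation for five agents and raising the question of how many virtual coordinates are necessary. The sequel [2] treats $N$ agents by a virtual simplex, of dimension $N-1$.

Much smaller dimensions suffice if the desired formation is left flat. After the bounds of Criscitiello et al. [5] and Criscitiello [6], Yan and Zhao [7] proved that one dimension more than the span of the target removes all incorrect local minima. However, gradient flow from a generic initial state cannot then converge exponentially (Remark 1). The lift in [1] avoids this because it spans the virtual space, a case to which the theorem of [7] does not apply.

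We ask how small the dimension $k$ of a spanning lift can be if, as in [1], one lift must serve all targets. Put

$$\kappa_*=1-\sqrt{2/3}=0.1835\ldots$$

For fixed $\beta>0$ and large $N$ we prove the following.

- If $(\kappa_*+\beta)N\le k\le N-1$, some lift and a modified gradient law give almost global exponential convergence to every target in which agents 1, 2, 3 are not collinear (Theorem 1).
- If $k\le(\kappa_*-\beta)N$, every lift fails on an open set of nearly collinear targets, under every law that does not increase the potential (Theorem 2).

Theorem 3 gives the non-asymptotic failure range $k\le(N-1)/22$. It also covers virtual coordinates that are initialized at their desired values.

Two earlier ideas enter the proofs. Our incorrect formations develop the example in [5] in which one of two mirror-image points is reflected. The constant comes from the equation $1/(1-(1-\kappa_*)^2)=3$, where 3 is the critical condition number in low-rank matrix sensing [8], [9]. Those results do not apply directly, because the distance map lacks the restricted isometry property [5] and our lower bound must cover every lift.

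Section II sets up the problem. Section III gives the construction, and Section IV the lower bound. Section V shows why the law of [1] has to be modified, and Section VI concludes.

## II. Background knowledge

Our notation is as follows.

- $\|\cdot\|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$.
- $\mathbf e_i$ are the coordinate vectors, $x(i)=\mathbf e_i^\top x$, and $J=I-\mathbf 1\mathbf 1^\top/N$.
- A symmetric matrix $Y$ is *centered* if $Y\mathbf 1=0$.
- $x\vee y=xy^\top+yx^\top$, and $\circ$ is the entrywise product.
- $\operatorname{diag}$ extracts a diagonal and $\operatorname{Diag}$ builds a diagonal matrix.
- Eigenvalues are listed in decreasing order, and all projectors are orthogonal.

### A. Virtual $\mathcal K_N$ formation

Agent $i$ is a single integrator with position $p_i\in\mathbb R^2$ and virtual variable $w_i\in\mathbb R^{k-2}$, where $3\le k\le N-1$. The vectors $P_i=(p_i,w_i)$ are the rows of the state $P=[p,w]\in\mathbb R^{N\times k}$. A state is *locked* if $w_1=w_2=w_3=0$. Every state is congruent to a locked one.

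Given a target $p^*\in\mathbb R^{N\times2}$, the objective is

$$\|p_i-p_j\|\to\|p_i^*-p_j^*\|\quad\text{for all }i,j.\tag{1}$$

The target is *admissible* if $p_1^*,p_2^*,p_3^*$ are not collinear.

A *$k$-lift* is a matrix $w^*\in\mathbb R^{N\times(k-2)}$ of rank $k-2$ whose first three rows vanish. For an admissible target, $P^*=[p^*,w^*]$ affinely spans $\mathbb R^k$. The potential is

$$V(P)=\frac14\sum_{i<j}e_{ij}^2,\qquad e_{ij}=\|P_i-P_j\|^2-\|P_i^*-P_j^*\|^2 .$$

The setting of [1] is $N=4$, $k=3$ and $w^*=(0,0,0,\alpha)^\top$.

A *descent path* is a continuous path of states along which $V$ does not increase. A lift is *universal* if, for almost every target, almost every locked state starts a locked descent path that achieves (1). Any control law that has $V$ as a Lyapunov function and converges almost globally for almost all targets needs a universal lift.

### B. $\mathcal K_N$ formation in $\mathbb R^k$

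We recall some identities from [5]. For centered $Y$, put $\delta_{ij}(Y)=Y_{ii}+Y_{jj}-2Y_{ij}$ and

$$q(Y)=\frac12\sum_{i<j}\delta_{ij}(Y)^2=\|Y\|^2+\frac N2\|\operatorname{diag}Y\|^2+\frac12(\operatorname{tr}Y)^2.\tag{2}$$

Write the bilinear form of $q$ as $\langle\mathsf S(Y),Y'\rangle$, with $\mathsf S(Y)$ centered. The off-diagonal entries of $\mathsf S(Y)$ are $-\delta_{ij}(Y)/2$, and hence

$$\mathsf S^{-1}(T)=T-J\operatorname{Diag}(\operatorname{diag}T)J.\tag{3}$$

Let $X=X(P)=JPP^\top J$ be the Gram matrix, and put

$$X^*=X(P^*),\quad E=X^*-X,\quad S=\mathsf S(E),\quad d=\operatorname{diag}S,\quad D=\operatorname{Diag}(d).$$

Then

$$2V=q(E),\qquad X+S=X^*+JDJ,\tag{4}$$

and the gradient flow without locking is

$$\dot P=2SP.\tag{5}$$

**Remark 1.** If $V$ decays exponentially along (5), then $S$ is integrable in time. The transition matrix of (5) then has an invertible limit, so $\operatorname{rank}X^*=\operatorname{rank}X(P(0))$. Exponential convergence from generic initial states therefore requires $P^*$ to span $\mathbb R^k$.

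An equilibrium of (5) is *spurious* if $V>0$ there and the Hessian of $V$ is positive semidefinite. At an equilibrium we use the following notation.

- $W$ is the projector onto $\ker X\cap\mathbf 1^\perp$. Since $SX=0$, we have $S=WSW$.
- $(\lambda_i,v_i)$ are orthonormal eigenpairs of $X$ on its image.
- $(s_j,z_j)$ are orthonormal eigenpairs of $S$ on $\operatorname{im}W$.

The next lemma is essentially known [5], [6]. We include its short proof.

**Lemma 1.** *At a spurious equilibrium, $S\succeq0$, $\operatorname{rank}X=k$ and $\lambda_k<s_1$. Every centered $Y$ with $WYW=0$ satisfies*

$$q(Y)\ge2\sum_{i,j}\frac{s_j}{\lambda_i}\,(z_j^\top Yv_i)^2.\tag{6}$$

*Proof.* Suppose that $S$ has least eigenvalue $-m<0$, with unit eigenvector $z$. Then $d(i)\ge-m(1-1/N)$ for all $i$. By (4), $-m=z^\top X^*z+z^\top Dz>-m$, which is impossible. Thus $S\succeq0$, and $s_1>0$ because $V>0$.

Translate so that $P=JP$. For $Z=JZ$, the Hessian condition reads

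$$q(ZP^\top+PZ^\top)\ge2\langle S,ZZ^\top\rangle.$$

If $P\xi=0$ with $\xi\ne0$, then $Z=z_1\xi^\top$ violates it. Hence $\operatorname{rank}X=k$.

Given $Y$, take $Z=(I-\frac12(J-W))YX^+P$, where $X^+$ is the pseudoinverse. Then $ZP^\top+PZ^\top=Y$ and $\langle S,ZZ^\top\rangle=\operatorname{tr}(SYX^+Y)$, which gives (6).

Finally, $\operatorname{span}(v_1,\dots,v_k,z_1)$ contains a unit vector $\xi\in\ker X^*$. For this vector,

$$\min(\lambda_k,s_1)\le\xi^\top(X+S)\xi=\xi^\top D\xi\le(1-1/N)s_1.\qquad\blacksquare$$

We next bound the stress by the small eigenvalues of $X^*$, uniformly in the large ones.

**Lemma 2.** *Let $r$ be an integer with $2N^{2/3}\le r\le k$. At a spurious equilibrium, $s_1\le\sum_{i>k-r}\lambda_i(X^*)$.*

*Proof.* At most $N$ pairs $(i,j)$ have $s_j>\lambda_i$. Otherwise some nonzero combination $Y$ of the corresponding matrices $z_j\vee v_i$ has zero diagonal. Then $q(Y)=\|Y\|^2$, contrary to (6).

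Put $\ell=k-r$. It follows that at most $N/r$ of the $s_j$ exceed $\lambda_{\ell+1}$. The $\ell$ largest eigenvalues of $X+S$ therefore sum to at most $\lambda_1+\dots+\lambda_\ell+Ns_1/r$. By (4), $X+S\succeq X^*$ and $\operatorname{tr}X^*-\operatorname{tr}X=\operatorname{tr}S/N\ge0$. Hence

$$\sum_{i>\ell}\lambda_i\le\sum_{i>\ell}\lambda_i(X^*)+\frac Nr s_1 .$$

On the other hand, (6) with $Y=z_1\vee v_i$ gives $s_1\le\lambda_i(1+Nh_i)$, where $h_i=\|z_1\circ v_i\|^2$. Since $\sum_ih_i\le1$, the Cauchy–Schwarz inequality yields $\sum_{i>\ell}\lambda_i\ge s_1r^2/(N+r)$. The claim follows from $r^2/(N+r)-N/r\ge1$. $\blacksquare$

### C. Projected potential

Let $Q$ be a projector with $Q\mathbf 1=0$. Put $\varphi_i=Q_{ii}$ and $\kappa_i=1-\varphi_i\ge1/N$. Since $Q^2=Q$ and $I-Q\succeq0$,

$$\sum_{l\ne i}Q_{il}^2=\varphi_i\kappa_i,\qquad Q_{il}^2\le\kappa_i\kappa_l\quad(l\ne i).\tag{7}$$

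The matrix $L=I-Q\circ Q$ is $\operatorname{Diag}(\kappa)$ plus a graph Laplacian, so it is positive definite. For symmetric $M$ with diagonal $b$, define

$$c(M)=b^\top L^{-1}b.$$

For every index set $\mathcal I$,

$$b_{\mathcal I}^\top(L_{\mathcal I\mathcal I})^{-1}b_{\mathcal I}\le c(M)\le\sum_ib(i)^2/\kappa_i.\tag{8}$$

**Lemma 3.** *If $M=QMQ$ is symmetric, the minimum of $q(Y)$ over centered $Y$ with $QYQ=M$ is $\|M\|^2+c(M)$.*

*Proof.* Put $h=L^{-1}b$ and $T=M+Q\operatorname{Diag}(h)Q$, so that $\operatorname{diag}T=h$. By (3), $Y_0=\mathsf S^{-1}(T)$ satisfies $QY_0Q=M$. Since $T=QTQ$, the matrix $Y_0$ is $q$-orthogonal to every centered $Y$ with $QYQ=0$. It is therefore the minimizer, and $q(Y_0)=\langle T,M\rangle=\|M\|^2+h^\top b$. $\blacksquare$

## III. $\mathcal K_N$ formation locked on the $x$–$y$ plane

### A. Equations of motion and modified control law

The law of [1] keeps agents 1, 2, 3 on the plane by discarding their virtual velocities. We cancel those velocities by a rigid motion instead.

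Write the gradient velocity of agent $i$ as

$$\sum_je_{ij}(P_j-P_i)=(u_i,u_i')\in\mathbb R^2\times\mathbb R^{k-2}.$$

If $p_1,p_2,p_3$ are not collinear, a unique matrix $B$ satisfies $B(p_i-p_1)=u_i'-u_1'$ for $i=2,3$. On such locked states we use

$$\dot p_i=u_i+B^\top w_i,\qquad\dot w_i=u_i'-u_1'-B(p_i-p_1).\tag{9}$$

This law keeps the state locked.

**Remark 2.** Each agent can evaluate (9) from the relative positions in its own frame and the communicated $w_j$. No common orientation is needed.

**Lemma 4.** *Suppose that the target is admissible and (5) has no spurious equilibrium. Then, for almost every locked initial state, the solution of (9) exists for all $t\ge0$, converges exponentially, and achieves (1).*

*Proof.* We first consider (5). It preserves the centroid, so its trajectories are bounded. Each converges to an equilibrium by Łojasiewicz's theorem [10]. By the center-stable manifold theorem [11] and a countable covering, the equilibria with a negative Hessian eigenvalue attract only a null set. Hence $V\to0$ for almost all initial states.

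When $X$ is near $X^*$, both have rank $k$. With $W$ defined from $X$ as before, a Schur complement gives $WEW=O(\|E\|^2)$. Also $S-WSW=O(\|SP\|)$. Therefore

$$q(E)=\langle S,E\rangle=O(\|SP\|\,\|E\|+\|E\|^3).$$

Thus $V=O(\|SP\|^2)$. Since $\dot V=-4\|SP\|^2$, the decay of $V$ is exponential.

The states with $P_1,P_2,P_3$ collinear form a finite union of submanifolds of codimension at least $k-1\ge2$. Almost every trajectory of (5) avoids them.

The initial states excluded so far form a null set that is invariant under rigid motions. At a locked state with noncollinear $p_1,p_2,p_3$, every velocity is a locked velocity plus an infinitesimal rigid motion, as in (9). The action of rigid motions on these locked states is thus a submersion. By Fubini's theorem, the excluded locked states are null among locked states.

The terms added in (9) form an infinitesimal rigid motion, with skew matrix $\left[\begin{smallmatrix}0&B^\top\\-B&0\end{smallmatrix}\right]$. Hence the solutions of (9) and (5) from the same initial state stay congruent. For a nonexcluded initial state, the triangle $p_1p_2p_3$ stays uniformly nondegenerate, so the velocities in (9) are $O(\sqrt V)$. The solution is therefore global and converges exponentially.

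Its limit is congruent to $P^*$. In the limit and in $P^*$, the planar formation is the orthogonal projection onto the plane of agents 1, 2, 3. This proves (1). $\blacksquare$

### B. Choice of the lift

Fix $0<\beta<\sqrt{2/3}$. Choose constants $\varphi_0$ and $\gamma$ with

$$\sqrt{2/3}-\beta<\varphi_0<\sqrt{2/3},\qquad\max(\varphi_0^2,5/9)<\gamma<2/3 .$$

Then $\mu_0=\gamma/(1-\gamma)$ lies in $(5/4,2)$.

Let $n=N-3$ and $(\kappa_*+\beta)N\le k\le N-1$. Let $r$ be the least integer with $r\ge2N^{2/3}$ for which $N-1-k+r$ is even.

**Lemma 5.** *For large $N$ there is a projector $Q=Q_1\oplus Q_2$, with $Q_1=I_3-\mathbf 1\mathbf 1^\top/3$, $Q_2\mathbf 1=0$ and $\operatorname{rank}Q_2=N-1-k+r$, such that:*

1. *$Q_{ii}\le\sqrt{2/3}$ for all $i$;*
2. *$\|Q\operatorname{Diag}(h)Q\|^2\le\frac23\|h\|^2+(\mathbf 1^\top h)^2/n$ for all $h\ge0$;*
3. *$c(z\vee v)\le2\mu_0+24/n$ for all orthonormal $z,v\in\operatorname{im}Q$.*

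*Proof.* Form $\mathcal F\subset\mathbb Z_n$ by including each pair $\{j,-j\}$, $0<j<n/2$, independently with probability $\varphi_0$. For $l\ne0$, the mean of $|\mathcal F\cap(\mathcal F+l)|$ is at most $\varphi_0^2n+2$. Changing one choice alters this count by at most 4.

The bounded differences inequality [12] and a union bound give a set with $|\mathcal F|=\varphi_0n+O(n^{2/3})$ and all these counts at most $\gamma n$. Delete pairs until $|\mathcal F|=N-1-k+r$.

Let $Q_2$ be the real circulant projector onto the frequencies in $\mathcal F$. Its diagonal entries are $|\mathcal F|/n$, which gives (1). The eigenvalues of $Q_2\circ Q_2$ are $|\mathcal F\cap(\mathcal F+l)|/n$. They equal $|\mathcal F|/n$ on $\mathbf 1$ and are at most $\gamma$ on $\mathbf 1^\perp$. The eigenvalues of $Q_1\circ Q_1$ are $2/3$ on $\mathbf 1$ and $1/3$ on $\mathbf 1^\perp$. Since $\|Q\operatorname{Diag}(h)Q\|^2=h^\top(Q\circ Q)h$, item (2) follows.

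For (3), let $M_1,M_2$ be the diagonal blocks of $z\vee v$, so that $\|M_1\|^2+\|M_2\|^2\le2$. Let $(\gamma_l,x_l)$ be orthonormal eigenpairs of $Q_j\circ Q_j$. The matrices $Q_j\operatorname{Diag}(x_l)Q_j$ are orthogonal, with squared norms $\gamma_l$. Hence $x_l^\top\operatorname{diag}M_j=\sqrt{\gamma_l}\,m_l$ with $\sum_lm_l^2\le\|M_j\|^2$. Block $j$ contributes $\sum_l\gamma_lm_l^2/(1-\gamma_l)$ to $c$.

In block 2, the constant eigenvector contributes at most $6(\operatorname{tr}M_2)^2/n\le24/n$. The others contribute at most $\mu_0\|M_2\|^2$.

In block 1, the constant eigenvector has $m^2=(\operatorname{tr}M_1)^2/2\le\|M_1\|^2/2$, because $M_1$ has the form $x\vee y$. This block contributes at most $2m^2+\frac12(\|M_1\|^2-m^2)\le\frac54\|M_1\|^2$. $\blacksquare$

The projector $\Pi=J-Q$ has rank $k-r-2$. Let $\Pi'$ be a projector of rank $r$ with image inside $\operatorname{im}(0\oplus Q_2)$.

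For $0<\varepsilon<1$, factor $\Pi+\varepsilon\Pi'=CC^\top$ with $C\in\mathbb R^{N\times(k-2)}$. The first three rows of $C$ are equal. Subtracting that row from every row gives a $k$-lift $w^*_\varepsilon$, for which

$$X^*=\Pi+\varepsilon\Pi'+Jp^*p^{*\top}J.\tag{10}$$

The lift has two scales. The small scale forces any spurious equilibrium to have small stress, and the large scale excludes spurious equilibria with small stress.

### C. Stability analysis

**Lemma 6.** *If $N$ is large in terms of $\beta$, and $\varepsilon$ is small in terms of $\beta$ and $N$, then (5) with the lift $w_\varepsilon^*$ has no spurious equilibrium for any target.*

*Proof.* Since $\mu_0<2$ and $r=o(N)$, we may fix $N$ so large that

$$\frac1{1+\mu_0+12/n}>\frac13+\frac{36(r+2)}n.\tag{11}$$

Suppose that there are targets with spurious equilibria along a sequence $\varepsilon\to0$. All limits below are along this sequence. Write $s=s_1$, $z=z_1$, $\lambda=\lambda_k$ and $v=v_k$. We show that $\lambda/s$ is asymptotically at least the left side of (11) and at most the right side.

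*Step 1: preliminary bounds.* By (10), $\lambda_i(X^*)\le\varepsilon$ for $i>k-r$. Lemmas 1 and 2 give $\lambda<s\le r\varepsilon\to0$.

Put

$$E_0=WEW=WX^*W,\qquad D_0=WDW,\qquad a=\operatorname{tr}E_0.$$

Both matrices are positive semidefinite, and $S=E_0+D_0$.

The spectral norm of $E=S-JDJ$ is at most $s$. If $x$ is a unit eigenvector of $X^*$ with eigenvalue $\sigma>0$, then $\sigma\|Wx\|=\|WEx\|\le s$. Thus $\sigma\|Wx\|^2\le\min(s,s^2/\sigma)$. At most $r+2$ eigenvalues of $X^*$ lie in $(0,1)$, so

$$a\le(r+2)s+Ns^2.\tag{12}$$

Since $\Pi\preceq X^*$, we have $\|\Pi W\|^2\le a\to0$. By Lemma 5(1), eventually $W_{ii}\le(\sqrt{Q_{ii}}+\sqrt a)^2\le5/6$. The identity $\operatorname{tr}S=a+\sum_id(i)W_{ii}$ now gives

$$0<\operatorname{tr}S\le6a,\qquad\|d\|^2=\langle S,D_0\rangle\le6sa.\tag{13}$$

*Step 2: a lower bound on $\lambda/s$.* Since $\Pi\preceq X+S$, both $\Pi z$ and $\Pi v$ tend to zero. Pass to a subsequence on which $(z,v)$ converges to an orthonormal pair $(\bar z,\bar v)$ in $\operatorname{im}Q$.

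Let $Y_0$ be the minimizer in Lemma 3 for $M=\bar z\vee\bar v$. Then $WY_0W\to0$, because $W-QW\to0$ and $W\bar v\to0$. Also $z^\top Y_0v\to1$. Applying (6) to $Y_0-WY_0W$ and using Lemma 5(3), we obtain

$$\limsup\frac s\lambda\le\frac{q(Y_0)}2\le1+\mu_0+\frac{12}n.\tag{14}$$

*Step 3: an upper bound on $\lambda/s$.* Let $K$ be the projector onto a subspace of $\ker X^*\cap\mathbf 1^\perp$ of dimension $N-1-k=\operatorname{rank}W$. Note that $\Pi K=0$. Put

$$R=W-K,\qquad R_0=WRW,\qquad R_1=R-R_0,\qquad\rho=\operatorname{tr}((J-W)K).$$

Then $0\preceq R_0\preceq W$, and

$$\|R_0\|^2+\|R_1\|^2=2\rho,\qquad\langle E,R\rangle=a+\operatorname{tr}(XK)\ge a+\lambda\rho .$$

Since $\langle S,R_1\rangle=0$, we also have $\langle D,R_1\rangle=-\langle E,R_1\rangle$.

Let $G=D_0-\lambda R_1$. Then

$$\begin{aligned}2\langle D,G\rangle-\|G\|^2&=\|D_0\|^2+2\lambda\langle E,R_1\rangle-\lambda^2\|R_1\|^2\\&\ge\|D_0\|^2+2\lambda a-2\lambda\langle E_0,R_0\rangle+\lambda^2\|R_0\|^2\\&\ge\|D_0\|^2+\lambda a-\tfrac14\|E_0\|^2 .\end{aligned}\tag{15}$$

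The last line uses $\langle E_0,R_0\rangle\le a$ and $\|\lambda R_0-E_0/2\|^2\ge0$.

Next, $\Pi G=\Pi W(D_0-\lambda WKW)$, and the matrix in parentheses has spectral norm at most $s$. Hence $\|G-QGQ\|\le2\|\Pi G\|\le2s\sqrt a$. By Lemma 5(2) and (13),

$$\begin{aligned}2\langle D,G\rangle-\|G\|^2&\le\|QDQ\|^2+4\|d\|s\sqrt a\\&\le\tfrac23\langle S,D_0\rangle+36a^2/n+10s^{3/2}a .\end{aligned}\tag{16}$$

Finally, $S=E_0+D_0$ gives

$$\tfrac14\|E_0\|^2-\|D_0\|^2+\tfrac23\langle S,D_0\rangle=\tfrac13\langle S,E_0\rangle-\tfrac1{12}\|E_0-2D_0\|^2\le\tfrac13sa .$$

Combine this with (15) and (16), divide by $sa$, and use (12). The result is

$$\limsup\frac\lambda s\le\frac13+\frac{36(r+2)}n.$$

This contradicts (11) and (14). $\blacksquare$

Lemmas 4 and 6 prove the first main result.

**Theorem 1.** *Let $\beta>0$, let $N$ be sufficiently large, and let $(\kappa_*+\beta)N\le k\le N-1$. There is a $k$-lift such that, for every admissible target, the law (9) achieves (1) exponentially from almost every locked initial state.*

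## IV. Lower bound on the virtual dimension

Call a pair $(p^*,P^0)$ a *trap* if no descent path achieves (1) whenever the target is sufficiently near $p^*$ and the initial Gram matrix is sufficiently near $X(P^0)$. The paths need not be locked. Since every state is congruent to a locked one, a lift with a trap is not universal.

### A. Thin targets

Fix any $k$-lift $w^*$ and any $x\in\mathbb R^N$ with $x(1)\ne x(2)$. In this section, $Q$ is the projector onto the orthogonal complement of the columns of $[\mathbf 1,x,w^*]$. Thus $\sum_i\kappa_i=k$.

For $\hat y\in\mathbb R^N$ with $y^*=Q\hat y\ne0$, consider the targets $p^*_\varepsilon=[x,\varepsilon\hat y]$. Let $X_\varepsilon^*$ and $V_\varepsilon$ be their lifted Gram matrices and potentials. For $y\in\operatorname{im}Q$, define

$$g(y)=\|yy^\top-y^*y^{*\top}\|^2+c(yy^\top-y^*y^{*\top}).$$

**Lemma 7.** *Let $\Omega$ be an open subset of $\operatorname{im}Q$ that contains no multiple of $y^*$. Suppose that $g>g_1$ on its boundary, and let $y_0\in\Omega$.*

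1. *If states $P_\varepsilon$ satisfy $\varepsilon^{-2}QX(P_\varepsilon)Q\to y_0y_0^\top$ and $\limsup2\varepsilon^{-4}V_\varepsilon(P_\varepsilon)<g_1$, then $(p_\varepsilon^*,P_\varepsilon)$ is a trap for all small $\varepsilon>0$.*
2. *Such states exist if $g(y_0)<g_1$.*

*Proof.* (1) The set $\Sigma=\{yy^\top:g(y)\le g_1\}$ is the disjoint union of two compact sets,

$$\Sigma_0=\{yy^\top:y\in\Omega,\ g(y)\le g_1\}\quad\text{and}\quad\Sigma_1=\Sigma\setminus\Sigma_0 .$$

No element of $\Sigma_0$ dominates $y^*y^{*\top}$ in the semidefinite order.

Let $\mathcal X$ be the compact set of Gram matrices of states with $q(X-X_\varepsilon^*)\le g_1\varepsilon^4$. Put $H=J[x,w^*]$, which has rank $k-1$. Every $X\in\mathcal X$ equals $HH^\top+O(\varepsilon^2)$.

The Schur complement of the block of $X$ on $\operatorname{im}H$ is therefore $QXQ+O(\varepsilon^4)$. It is positive semidefinite of rank at most one. By Lemma 3, every limit point of $\varepsilon^{-2}QXQ$ as $\varepsilon\to0$ lies in $\Sigma$.

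For small $\varepsilon$, it follows that $\mathcal X$ splits into disjoint compact sets $\mathcal X_0$ and $\mathcal X_1$, on which $\varepsilon^{-2}QXQ$ is near $\Sigma_0$ and $\Sigma_1$, respectively. Moreover, $X(P_\varepsilon)\in\mathcal X_0$, and no element of $\mathcal X_0$ dominates $Jp_\varepsilon^*p_\varepsilon^{*\top}J$.

Fix such an $\varepsilon$, and perturb the target and the initial Gram matrix slightly. By the triangle inequality for $\sqrt q$, the Gram matrix of every descent path stays in $\mathcal X$, and hence in $\mathcal X_0$.

Always $X\succeq Jpp^\top J$. If (1) held for the perturbed target $p^*$, a limit point of $X$ in $\mathcal X_0$ would dominate $Jp^*p^{*\top}J$. By compactness, this is impossible for a small perturbation.

(2) Let $Y_0$ be the minimizer in Lemma 3 for $M=y_0y_0^\top-y^*y^{*\top}$. Since $Q(Y_0-M)Q=0$, we can write $Y_0-M=ZH^\top+HZ^\top$ with $Z=JZ$. The state $P_\varepsilon=[H+\varepsilon^2Z,\varepsilon y_0]$ has Gram matrix $X_\varepsilon^*+\varepsilon^2Y_0+O(\varepsilon^4)$. Thus $\varepsilon^{-2}QX(P_\varepsilon)Q\to y_0y_0^\top$ and $2\varepsilon^{-4}V_\varepsilon(P_\varepsilon)\to g(y_0)$. $\blacksquare$

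### B. Response to a single agent

Assume that $k\le(\kappa_*-\beta)N$, and let

$$\mathcal A=\{a:\kappa_a\le\kappa_*-\beta/2\}.$$

Since $\sum_i\kappa_i=k$, we have $|\mathcal A|\ge\beta N$. For $a\in\mathcal A$,

$$\varphi_a\ge\varphi:=\sqrt{2/3}+\beta/2>\frac45,\qquad\mu:=\frac{\varphi^2}{1-\varphi^2}>2 .$$

Let $f_a=Q\mathbf e_a/\sqrt{\varphi_a}$, which is a unit vector, and let $F_a=f_af_a^\top$.

We will take $y^*=f_a-f_b$ and reverse the sign of the second term. The reflected formation then relaxes in a way that depends on the lift. The next lemma controls this relaxation for an arbitrary lift.

**Lemma 8.** *For each $a\in\mathcal A$ there is $\eta_a\in\operatorname{im}Q$ with the following properties. Put*

$$\nu_a=2\|\eta_a\|^2,\quad\tau_a=f_a^\top\eta_a,\quad d_a=L^{-1}\operatorname{diag}(F_a-\eta_a\eta_a^\top),\quad\Delta_a=Q\operatorname{Diag}(d_a)Q.$$

1. *$1<\nu_a\le2$ and $1/\sqrt2<\tau_a\le1$.*
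2. *$\Delta_a\eta_a=\nu_a\eta_a$, and the other eigenvalues of $\Delta_a$ lie in $[0,\nu_a/2]$.*
3. *$\sum_{a\in\mathcal A}\Delta_a\preceq8I$.*
4. *For every $i$, both $\sum_{a\in\mathcal A\setminus\{i\}}\eta_a(i)^2$ and $\sum_{a\in\mathcal A\setminus\{i\}}f_a(i)^2$ are at most $10\kappa_i$.*

*Proof.* Let $Y$ minimize $2(\operatorname{tr}Y)^2+c(F_a-Y)$ over $Y=QYQ\succeq0$. Within this proof, put

$$\nu=2\operatorname{tr}Y,\qquad d=L^{-1}\operatorname{diag}(F_a-Y),\qquad\Delta=Q\operatorname{Diag}(d)Q.$$

The optimality conditions are $\Delta\preceq\nu Q$ and $\Delta Y=\nu Y$. By (8) with $\mathcal I=\{a\}$,

$$\mu(1-f_a^\top Yf_a)^2\le c(F_a-Y)=\langle\Delta,F_a-Y\rangle\le\nu-\frac{\nu^2}2\le\frac12 .$$

Thus $f_a^\top Yf_a>1/2$ and $1<\nu\le2$.

We claim that $d\ge0$. Suppose that its least entry is $d(j)=-m<0$, so that $\Delta\succeq-mQ$. The image of $Y$ lies in the $\nu$-eigenspace of $\Delta$, and $Y\preceq(\nu/2)I$. Hence $\Delta-Y\succeq-mQ$ as well. Since $d=\operatorname{diag}(F_a+\Delta-Y)$, we get $d(j)\ge-m\varphi_j>-m$, a contradiction.

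It follows that $\Delta\succeq d(a)\varphi_aF_a$. Thus $d(a)\le\nu/\varphi_a\le5/2$ and $1/\varphi_a+d(a)\le5\nu/2$. For $i\ne a$, row $i$ of the equation $Ld=\operatorname{diag}(F_a-Y)$ now gives

$$\kappa_i(1+\varphi_i)d(i)+Y_{ii}\le\frac{5\nu}2Q_{ia}^2+\sum_{l\ne i,a}Q_{il}^2\,d(l).\tag{17}$$

Choose $i\ne a$ that maximizes $d(i)$. By (7) and (17), $d(i)\le\frac52\nu\kappa_a\le\nu/2$. Hence

$$\Delta\preceq d(a)\varphi_aF_a+(\nu/2)I,$$

and only one eigenvalue of $\Delta$ exceeds $\nu/2$. Therefore $Y=\eta_a\eta_a^\top$ has rank one. Choosing the sign of $\eta_a$ proves (1) and (2).

Let $h(i)=\sum_{a\in\mathcal A\setminus\{i\}}d_a(i)$. Summing (17) over $a$ and using (7), we find

$$\kappa_i(1+\varphi_i)h(i)+\sum_{a\in\mathcal A\setminus\{i\}}\eta_a(i)^2\le\varphi_i\kappa_i\,(5+\max h).$$

At a maximizer of $h$, this gives $\max h\le5$. Then $\sum_ad_a(i)\le5+5/2$, which proves (3). The same inequality proves (4) for $\eta_a$. For $f_a$, use $f_a(i)^2=Q_{ia}^2/\varphi_a$ and (7). $\blacksquare$

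### C. Incorrect formations

**Theorem 2.** *Let $\beta>0$, let $N$ be sufficiently large, and let $k\le(\kappa_*-\beta)N$. Every $k$-lift has a trap. Its target can be chosen arbitrarily near any collinear formation $[x,0]$ with $x(1)\ne x(2)$.*

*Proof.* Put $\theta=N^{-1/4}$. The constants in $O(\cdot)$ depend only on $\beta$.

*Step 1: two similar agents that barely interact.* By the pigeonhole principle, there is $\mathcal B\subset\mathcal A$ with $|\mathcal B|\ge\beta\sqrt N/4$ on which $\nu_a$ and $\tau_a$ each vary by at most $\theta$. For distinct $a,b\in\mathcal B$, put

$$I_{ab}=Q_{ab}^2+(f_a^\top\eta_b)^2+\eta_b^\top\Delta_a\eta_b+c(f_a\vee f_b)+c(\eta_a\vee\eta_b).$$

For fixed $b$, the first three terms sum over $a$ to at most $1$, $5/4$ and $8$, respectively. Every index $i$ differs from $a$ or from $b$, so (8) and Lemma 8(4) give

$$\sum_{a\ne b}c(\eta_a\vee\eta_b)\le8\sum_{a\in\mathcal B}\sum_i\frac{\eta_a(i)^2}{\kappa_i}\sum_{b\in\mathcal B\setminus\{i\}}\eta_b(i)^2\le80|\mathcal B| .$$

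The same bound holds for the $f_a$. Hence some pair has $I_{ab}+I_{ba}=O(1/|\mathcal B|)=O(\theta^2)$.

Fix this pair, and write $\nu=\nu_a$, $\tau=\tau_a$ and $\Delta=\Delta_a+\Delta_b$. Since $0\preceq\Delta_a,\Delta_b\preceq2I$, the vectors $\Delta_a\eta_b$ and $\Delta_b\eta_a$ have norm $O(\theta)$. Also $\eta_a^\top\eta_b=\eta_a^\top\Delta_a\eta_b/\nu=O(\theta)$.

Thus the restriction of $\Delta-\nu I$ to $\operatorname{span}(\eta_a,\eta_b)$ has norm $O(\theta)$. On unit vectors orthogonal to that span, the quadratic form of $\Delta$ is at most $(\nu_a+\nu_b)/2$. Therefore

$$\Delta\preceq(\nu+O(\theta))I.\tag{18}$$

*Step 2: an energy barrier.* Take

$$\hat y=y^*=f_a-f_b,\qquad y_0=\eta_a+\eta_b,\qquad Z=f_a\vee f_b+\eta_a\vee\eta_b.$$

Then $c(Z)=O(\theta^2)$, and

$$y_0y_0^\top-y^*y^{*\top}=Z-(F_a-\eta_a\eta_a^\top)-(F_b-\eta_b\eta_b^\top).$$

For $y\in\operatorname{im}Q$, put $\xi_a=f_a^\top y$, $\xi_b=f_b^\top y$ and $M=yy^\top-y_0y_0^\top$. At $y=y_0$, both $\xi_a$ and $\xi_b$ equal $\tau+O(\theta)$. Writing $c(\cdot,\cdot)$ for the bilinear form of $c$, we have

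$$\begin{aligned}g(y)-g(y_0)={}&\big(\|y\|^4-2y^\top\Delta y\big)-\big(\|y_0\|^4-2y_0^\top\Delta y_0\big)\\&-2(\xi_a-\xi_b)^2+c(M)+2c(Z,M)+O(\theta^2).\end{aligned}$$

By (18), the first bracket is at least $-\nu^2-O(\theta)$. The second equals $-\nu^2+O(\theta)$. The cross term satisfies $2c(Z,M)\ge-\theta c(M)-O(\theta)$. By (8) with $\mathcal I=\{a,b\}$,

$$c(M)\ge\frac{M_{aa}^2+M_{bb}^2}{1-\varphi^2+Q_{ab}^2},$$

where $M_{aa}=\varphi_a(\xi_a^2-\tau^2+O(\theta))$, and likewise for $b$.

Since $\mu>2$, there is $h\in(0,1/2)$, depending only on $\beta$, such that $\omega:=\mu(\sqrt2-h)^2-4>0$. Let

$$\Omega=\{y\in\operatorname{im}Q:\ |\xi_a-\tau|<h,\ |\xi_b-\tau|<h\}.$$

On the boundary of $\Omega$, the preceding estimates and $2\tau>\sqrt2$ give

$$\begin{aligned}g(y)-g(y_0)&\ge\mu\big[(\xi_a^2-\tau^2)^2+(\xi_b^2-\tau^2)^2\big]-2(\xi_a-\xi_b)^2-O(\theta)\\&\ge\omega\big[(\xi_a-\tau)^2+(\xi_b-\tau)^2\big]-O(\theta)\\&\ge\omega h^2-O(\theta).\end{aligned}$$

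For large $N$, the set $\Omega$ contains $y_0$. It contains no multiple of $y^*$, because such a multiple has $\xi_a=-\xi_b$. Lemma 7 with $g_1=g(y_0)+\omega h^2/2$ completes the proof. $\blacksquare$

Theorems 1 and 2 together determine the threshold.

**Corollary 1.** *The least $k$ for which a universal $k$-lift exists is $(1-\sqrt{2/3}+o(1))N$.*

A simpler barrier gives an explicit bound.

**Theorem 3.** *If $N\ge22k+1$, every $k$-lift $w^*$ has a trap whose initial state has $w=w^*$.*

*Proof.* Let $a$ and $b$ index the two smallest $\kappa_i$. Then $\kappa_a$, $\kappa_b$ and $|Q_{ab}|$ are at most $k/(N-1)\le1/22$. Take

$$\hat y=\mathbf e_a-\mathbf e_b,\qquad P_\varepsilon=[x,\varepsilon(\mathbf e_a+\mathbf e_b),w^*],\qquad y_0=Q(\mathbf e_a+\mathbf e_b).$$

Only the edge $\{a,b\}$ has an error, and $2V_\varepsilon(P_\varepsilon)=8\varepsilon^4$.

The set $\Omega=\{y\in\operatorname{im}Q:y(a)>0,\ y(b)>0\}$ contains $y_0$. It contains no multiple of $y^*$, since $y^*(a)\ge10/11$ and $y^*(b)\le-10/11$.

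On its boundary we may assume $y(a)=0$. By (8),

$$g(y)\ge y^*(a)^4\Big(1+\frac1{1-\varphi_a^2}\Big)\ge12\Big(\frac{10}{11}\Big)^4>8.1 .$$

Apply Lemma 7(1) with $g_1=8.1$. $\blacksquare$

In this range, it does not help to initialize the virtual variables at their desired values, as [1] recommends. Nor does it help to freeze any subset of them at those values.

## V. Example

The correction term in (9) matters already for four agents. Let $\alpha=4$, and take the rhombus

$$p_1^*=(1,0),\quad p_2^*=(-1,0),\quad p_3^*=(0,2),\quad p_4^*=(0,-2).$$

At the locked state

$$P_1=P_2=0,\qquad P_3=(\sqrt5,0,0),\qquad P_4=(-3/\sqrt5,\,4,\,4/\sqrt5),\tag{19}$$

we have $e_{12}=-4$, and the other errors vanish. Thus $4V=16$.

For any locked state, put $\delta=p_1-p_2$, $m=(p_1+p_2)/2$ and $T=\sum_{j=3,4}(p_j-m)(p_j-m)^\top$. Since $e_{1j}-e_{2j}=2\delta^\top(m-p_j)$,

$$4V\ge(\|\delta\|^2-4)^2+2\delta^\top T\delta\ge16+2\delta^\top(T-4I)\delta .$$

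At (19),

$$T-4I=\begin{bmatrix}14/5&-12/\sqrt5\\-12/\sqrt5&12\end{bmatrix}\succ0 .$$

Hence (19) is a local minimum of $V$ among locked states.

The law of [1] is the gradient flow of this restriction of $V$, and a local minimum of an analytic function is Lyapunov stable for its gradient flow [13]. An open set of trajectories therefore keeps agents 1 and 2 close together forever. Theorems 1 and 2 of [1] thus fail for this target and this $\alpha$.

The gap is in Lemma 2 of [1]. When agents 1, 2, 3 are collinear, a nearby tetrahedron need not be congruent to a nearby locked state. The example uses the symmetry of the rhombus, and we make no claim about that law for generic targets.

The law (9) does not have this defect. For $k=N-1$, Lemma 1 gives $W=0$, and hence $S=0$, at any spurious equilibrium, so there is none. By Lemma 4, (9) converges almost globally for every admissible four-agent target and every $\alpha>0$.

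## VI. Conclusion

For planar complete formations with the equal-gain quartic potential, a fixed nondegenerate lift needs asymptotically $(1-\sqrt{2/3})N$ dimensions. The dimension of the virtual simplex can therefore be reduced by a factor of about 5.45, and no further.

The lower bound uses thin targets chosen after the lift, so it does not cover lifts tuned to the target. The construction uses a small scale $\varepsilon$ obtained by compactness, and gives no explicit exponential rate. Quantifying that rate and finding the exact threshold for small $N$ remain open.
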